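\documentclass[]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Continuity of Infinite-Horizon Discounted Values
for Inventory Systems with Setup Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Feinberg and Kraemer on
periodic-review inventory systems with setup costs, i.i.d.\ demand, and convex
coercive holding/backorder costs whose one-period expectations are finite. Order
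sizes and storage may be bounded, and unmet demand may be backordered or lost.
For each discount factor in $(0,1)$, the infinite-horizon value function and its
expectation after one period of demand are either both finite and continuous or
both identically infinite. The latter is possible only with backorders and
demand that can exceed the maximum order size. The proof compares two systems
that face the same demands, and it needs only an elementary convexity inequality
and dominated convergence. For the discount factor zero, one assertion of the
original theorem is shown to be false, and the others are proved.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The periodic-review inventory problem with a setup cost goes back to Arrow,
Harris, and Marschak~\cite{ahm}. Its classical theory, due to Scarf~\cite{scarf}
and Iglehart~\cite{iglehart}, is built on $K$-convexity and $(s,S)$ policies.
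When inventory is measured by real numbers, it is natural to ask whether the
optimal cost depends continuously on the initial inventory, for instance because
one wishes to compute it on a grid. The setup cost makes the one-step cost
discontinuous, and the general theory of Markov decision processes (MDPs) gives
only lower semicontinuity; see Feinberg, Kasyanov, and
Zadoianchuk~\cite[Theorem~2]{fkz}. For the unconstrained model with backorders,
continuity of discounted values is due to Bensoussan~\cite[Theorem~9.11]{bensoussan}
for linear holding costs and to Feinberg and Liang~\cite[Theorem~5.3]{fl} for
convex ones. The proof in~\cite{fl} uses the form of optimal policies.

Feinberg and Kraemer~\cite[Theorem~2.2]{fk} extended the result to bounded
orders, bounded storage, and lost sales. Theirs is the only proof in this
generality that we know of. It begins with the problem without setup costs,
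whose value function is studied by convex analysis and a case analysis of its
effective domain. That function, plus a constant, is then used to start value
iteration from above. A generalization of Berge's maximum theorem to
discontinuous objectives~\cite{fkk} is applied at each iteration to obtain upper
semicontinuity, and lower semicontinuity comes from the finite-horizon problems.

This paper proves that theorem directly from the definition of the value. We use
no auxiliary control problem, value iteration, or maximum theorem, and we do not
need optimal policies to exist. Instead, a system with a slightly different
initial inventory imitates a nearly optimal one. Such comparisons are a standard
tool. Running one control from two initial states gives Lipschitz continuity in
impulse control with Lipschitz running costs; see, e.g., Davis, Guo, and
Wu~\cite{dgw}. For comparisons between initial inventory levels, see Huh and
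Janakiraman~\cite{hj}, Huh, Janakiraman, and Nagarajan~\cite{hjn}, and recently
Wang~\cite{wang}. Lemma~\ref{lem:imitation} below is of this familiar kind.

Imitation alone does not suffice here, because the backorder cost may grow so
fast that a small extra backlog turns a finite total cost into an infinite one.
Our contribution is Lemma~\ref{lem:shift}, which removes this obstacle. If an
order can always replace one period's demand, then the inventory after ordering
can be kept above a fixed floor at an arbitrarily small price. If it cannot, then
the extra backlog occurs anyway one period later with a fixed positive
probability, so its cost is at most a multiple of the cost already being paid.
The resulting estimate gives both continuity and the fact that the value is
finite everywhere or nowhere.

We obtain all of \cite[Theorem~2.2]{fk} except for one assertion at the discount
factor zero, which is false. The results of~\cite{fk} on finite horizons and on
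$(s,S)$ policies are neither used nor reproved.
Section~\ref{sec:model} describes the models and states the theorem.
Section~\ref{sec:proof} contains the proof and the counterexample.

\section{Model Description and Main Result}
\label{sec:model}

Write $a\lor b:=\max\{a,b\}$. As in~\cite{fk}, a model is specified by the
following data:
\begin{enumerate}
\item the ordering cost $k(a):=K\one{a>0}+\bar c a$, $a\ge0$, where
      $K,\bar c>0$;
\item a convex holding/backorder cost $h:\RR\to[0,+\infty)$ such that
      $h(x)\to+\infty$ as $|x|\to+\infty$;
\item i.i.d.\ nonnegative real demands $D,D_1,D_2,\dots$ such that
      $\EE h(x-D)<+\infty$ for all $x\in\RR$;
\item the map $T(x):=x$ for backorders, or $T(x):=0\lor x$ for lost sales;
\item an order capacity $\bar a\in(0,+\infty]$ and a storage capacity
      $\bar x\in(0,+\infty]$;
\item a discount factor $\alpha\in[0,1)$.
\end{enumerate}
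The model is called (U) if both capacities are infinite, (BO) if only $\bar a$
is finite, (BS) if only $\bar x$ is finite, and (BOS) if both are finite. Since
$h$ grows at least linearly at $-\infty$, we have $\EE D<+\infty$, and hence
$\EE k(D)<+\infty$.

The state space is $\XX:=\{x\in\RR:x\le\bar x\}$ for backorders and
$\XX:=\{x\in\RR:0\le x\le\bar x\}$ for lost sales. The inventory levels $x_t$
and the real-valued orders $a_t$ satisfy
\begin{equation}
0\le a_t\le\bar a,\qquad x_t+a_t\le\bar x,\qquad
x_{t+1}=T(x_t+a_t-D_{t+1}),\qquad t=0,1,\dots.
\label{eq:dynamics}
\end{equation}
A \emph{plan from} $x\in\XX$ is a sequence $\pi=(a_0,a_1,\dots)$, where $a_t$ is
a Borel function of $D_1,\dots,D_t$, such that \eqref{eq:dynamics} holds almost
surely with $x_0=x$. In particular, $a_0$ is a constant. The cost of a plan and
the value function are
\begin{equation}
J(\pi):=\EE\sum_{t=0}^\infty\alpha^t\bigl[k(a_t)+h(x_{t+1})\bigr],
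\qquad
v_\alpha(x):=\inf\{J(\pi):\pi\text{ is a plan from }x\}.
\label{eq:value}
\end{equation}

This is the same value as in the MDP formulation of~\cite{fk}, where the infimum
is over randomized history-dependent policies. Indeed, such a policy can be run
with random numbers that are independent of the demands. Fixing these numbers
gives a plan, so the cost of the policy is an average of costs of plans.
Conversely, for a given plan, the conditional distributions of $a_t$ given
$(x_0,a_0,\dots,x_t)$ define a policy. It generates the same law of states and
orders, because $D_{t+1}$ is independent of $(x_0,a_0,\dots,x_t,a_t)$.

For $x\in\XX$, with the convention $0\cdot(+\infty)=0$, define
\begin{equation}
u_\alpha(x):=\EE v_\alpha(T(x-D)),\qquad
G_\alpha(x):=\bar c x+\EE h(T(x-D))+\alpha u_\alpha(x).
\label{eq:uG}
\end{equation}

\begin{theorem}[{cf.\ Feinberg and Kraemer~\cite[Theorem~2.2]{fk}}]
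\label{thm:main}
The following statements hold for the models (U, BO, BS, BOS).
\begin{enumerate}
\item Suppose that sales are lost or that $D\le\bar a$ almost surely; the latter
      always holds in the models (U, BS). Then, for each $\alpha\in[0,1)$, the
      functions $v_\alpha$, $u_\alpha$, and $G_\alpha$ are finite and continuous
      on $\XX$.
\item Suppose that demand is backordered and $P(D>\bar a)>0$. Then, for each
      $\alpha\in(0,1)$, these three functions are either all finite and
      continuous on $\XX$ or all identically $+\infty$. For $\alpha=0$, the
      functions $v_0$ and $G_0$ are finite and continuous on $\XX$.
\end{enumerate}
\end{theorem}

The infinite alternative does occur; see \cite[Example~3.4]{fk}. The only claim
of \cite[Theorem~2.2]{fk} that is absent from Theorem~\ref{thm:main} concerns the
function $u_0$ in the setting of Statement~2. Example~\ref{ex:zero} shows that
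this function can jump from $+\infty$ to a finite value.

\section{Proof of Theorem~\ref{thm:main} and Example}
\label{sec:proof}

Fix $\alpha$, and write $v$, $u$, $G$ for $v_\alpha$, $u_\alpha$, $G_\alpha$.
Since $h$ is convex and nonnegative,
\begin{equation}
h(y)\le h(x)+\frac{|y-x|}{|w-x|}\,h(w)\le h(x)+h(w)
\qquad\text{if $y$ lies between $x$ and $w\ne x$.}
\label{eq:convex}
\end{equation}
We also use that $k$ and $T$ are nondecreasing and that $T$ is $1$-Lipschitz.
For a plan $\pi$ and $\eps>0$, let
\[
M_\eps(\pi):=\EE\sum_{t=0}^\infty\alpha^t h(x_{t+1}-\eps)
\]
be the holding/backorder cost of its trajectory shifted down by $\eps$. The first
lemma bounds the cost of imitating a plan from a higher or a lower initial level.

\begin{lemma}
\label{lem:imitation}
Let $x,y\in\XX$, $r\in\RR$, and $\eps>0$.
\begin{enumerate}
\item[(a)] If $x\le y\le r$, then $v(y)\le v(x)+L_r(y-x)$, where
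           $L_r:=h(r+1)/(1-\alpha)$.
\item[(b)] If $x-\eps\le y\le x$, then
           $v(y)\le J(\pi)+\eps^{-1}(x-y)M_\eps(\pi)$ for every plan $\pi$
           from $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be a plan from $x$ with orders $a_t$ and levels $x_t$. We construct a
plan from $y$ with orders $b_t$ and levels $y_t$.

(a) Let $b_t:=0\lor(x_t+a_t-y_t)$, so that $y_t+b_t=y_t\lor(x_t+a_t)$. By
induction, $0\le y_t-x_t\le y-x$, $0\le b_t\le a_t$, and $y_t+b_t\le\bar x$. So
this is a plan, and $k(b_t)\le k(a_t)$. After its first positive order, the two
trajectories coincide forever. Hence either $y_{t+1}=x_{t+1}$, or nothing has
been ordered yet and $x_{t+1}<y_{t+1}\le y\le r$. Using \eqref{eq:convex} with
$w=r+1$ in the second case, we get in both cases
\[
h(y_{t+1})\le h(x_{t+1})+(y-x)h(r+1).
\]
Thus $v(y)\le J(\pi)+L_r(y-x)$, and we take the infimum over $\pi$.

(b) Let $b_t:=a_t$. By induction, $0\le x_t-y_t\le x-y\le\eps$, so this is a plan
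with the same ordering costs as $\pi$. Inequality \eqref{eq:convex} with
$w=x_{t+1}-\eps$ gives
\[
h(y_{t+1})\le h(x_{t+1})+\eps^{-1}(x-y)h(x_{t+1}-\eps).
\]
Multiply by $\alpha^t$, sum, and take expectations.
\end{proof}

By part (a), $v(x)-L_rx$ is nonincreasing for $x\le r$. In particular, $v$ is
Borel, and the expectation defining $u$ makes sense. To use part (b), we need
nearly optimal plans for which $M_\eps$ is under control.

\begin{lemma}
\label{lem:shift}
There is $\eps>0$ with the following property. For all $\ell\in\RR$ and $\eta>0$
there is $C<+\infty$ such that, from every $x\in\XX$ with $x\ge\ell$ and
$v(x)<+\infty$, some plan $\pi$ satisfies
\[
J(\pi)\le v(x)+\eta\qquad\text{and}\qquad M_\eps(\pi)\le C\,(1+J(\pi)).
\]
\end{lemma}

\begin{proof}
Say that a plan has \emph{floor} $m$ if $x_t+a_t\ge m$ for all $t$. For such a
plan, $x_{t+1}-1$ lies between $x_{t+1}$ and $m-1-D_{t+1}$, and \eqref{eq:convex}
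gives
\begin{equation}
M_1(\pi)\le J(\pi)+\frac{\EE h(m-1-D)}{1-\alpha}.
\label{eq:floor}
\end{equation}
Now take a plan $\pi$ from $x$ with $J(\pi)\le v(x)+\eta/2$.

\smallskip
\noindent\textit{Case 1: lost sales, or $\alpha=0$.}
Let $\eps:=1$. With lost sales every plan has floor $0$, so \eqref{eq:floor}
applies. If $\alpha=0$, only the period $t=0$ counts, so \eqref{eq:floor} holds
with $m=\ell$.

\smallskip
\noindent\textit{Case 2: backorders, $\alpha>0$, and $D\le\bar a$ almost surely.}
Let $\eps:=1$ and $S_t:=D_1+\dots+D_t$. By dominated convergence, we can choose
$m\le\ell$, independent of $x$ and $\pi$, so low that $h$ is nonincreasing on
$(-\infty,m]$ and
\begin{equation}
\EE\sum_{t=1}^\infty\alpha^t k(D_t)\one{S_t>\ell-m}\le\eta/2.
\label{eq:tail}
\end{equation}
Replace the levels after ordering, $z_t:=x_t+a_t$, by $z_t':=z_t\lor m$. This
leaves $a_0$ unchanged, and for $t\ge1$ it replaces the order
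\[
a_t=D_t+(z_t-z_{t-1})\qquad\text{by}\qquad a_t':=D_t+(z_t'-z_{t-1}').
\]
Since $z_t'-z_{t-1}'$ lies between $0$ and $z_t-z_{t-1}$, the order $a_t'$ lies
between $D_t$ and $a_t$. Thus $0\le a_t'\le\bar a$. Also $z_t'\le\bar x$, because
$m\le x$. So we have a plan $\pi'$ from $x$ with floor $m$.

If $S_t\le\ell-m$, then $z_{t-1},z_t\ge x-S_t\ge m$, and $a_t'=a_t$. Therefore
\[
k(a_t')\le k(a_t)+k(D_t)\one{S_t>\ell-m},\qquad t\ge1.
\]
Moreover, $h(z_t'-D_{t+1})\le h(z_t-D_{t+1})$, because $h$ is nonincreasing on
$(-\infty,m]$. By \eqref{eq:tail}, $J(\pi')\le J(\pi)+\eta/2\le v(x)+\eta$, and
\eqref{eq:floor} applies to $\pi'$.

\smallskip
\noindent\textit{Case 3: backorders, $\alpha>0$, and $P(D>\bar a)>0$.}
Choose $\eps>0$ with $p:=P(D\ge\bar a+\eps)>0$. On the event
$\{D_{t+2}\ge\bar a+\eps\}$ we have $x_{t+2}\le x_{t+1}-\eps$, whatever is
ordered, and so $h(x_{t+1}-\eps)\le h(x_{t+1})+h(x_{t+2})$ by \eqref{eq:convex}.
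This event is independent of $x_{t+1}$. Hence
\[
p\,\EE h(x_{t+1}-\eps)\le\EE h(x_{t+1})+\EE h(x_{t+2}).
\]
Multiplying by $\alpha^t$ and summing gives
$M_\eps(\pi)\le p^{-1}(1+\alpha^{-1})J(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout the proof, $[\ell,r]$ is an arbitrary compact interval in $\XX$.

\smallskip
\noindent\textit{The function $v$.}
By Lemmas~\ref{lem:imitation} and~\ref{lem:shift}, for every $\eta>0$ there is
$C'<+\infty$ such that
\begin{equation}
v(y)\le v(x)+\eta+C'\,(1+v(x))\,|x-y|,
\qquad x,y\in[\ell,r],\quad|x-y|\le\eps.
\label{eq:key}
\end{equation}
Indeed, $C':=L_r\lor\bigl(C(1+\eta)/\eps\bigr)$ will do. Finiteness of $v$
therefore spreads in steps of length $\eps$, and $v$ is finite everywhere or
nowhere. If it is finite, then it is bounded on $[\ell,r]$ by
Lemma~\ref{lem:imitation}(a). Since $x$ and $y$ can be interchanged in
\eqref{eq:key}, we get $|v(x)-v(y)|\le2\eta$ for all sufficiently close
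$x,y\in[\ell,r]$. Thus $v$ is continuous.

\smallskip
\noindent\textit{Finiteness.}
If $\alpha=0$, then $v(x)\le\EE h(T(x-D))\le h(0)+\EE h(x-D)<+\infty$. With lost
sales, never ordering gives $u(0)=v(0)\le h(0)/(1-\alpha)$. With backorders and
$D\le\bar a$ almost surely, let $z\in\XX$ and let $d$ be a real number with
$0\le d\le\bar a$. The plan from $z-d$ with $a_0=d$ and $a_t=D_t$ for $t\ge1$
gives
\[
v(z-d)\le k(d)+\frac{\EE k(D)+\EE h(z-D)}{1-\alpha},
\]
so $v(z)$ and $u(z)$ are finite. Hence $v\equiv+\infty$ is possible only in
Statement~2 with $\alpha>0$, and then $u\equiv G\equiv+\infty$ by \eqref{eq:uG}.
From now on, let $v$ be finite.

\smallskip
\noindent\textit{The function $u$.}
In Statement~1, we have just found $z\in\XX$ with $z\le\ell$ and $u(z)<+\infty$,
namely $z=0$ for lost sales and $z=\ell$ for backorders. Such a point also exists
in Statement~2 with $\alpha>0$. To see this, take a plan $\pi$ from $\ell-\bar a$
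with finite cost, and put $z:=\ell-\bar a+a_0\le\ell$. Given $D_1$, the remaining
orders form a plan from $z-D_1$, so $\alpha u(z)\le J(\pi)<+\infty$. In each of
these cases, Lemma~\ref{lem:imitation}(a) gives the integrable bound
\[
0\le v(T(y-D))\le v(T(z-D))+L_r(r-z),\qquad y\in[\ell,r].
\]
By dominated convergence, $u$ is finite and continuous on $[\ell,r]$.

\smallskip
\noindent\textit{The function $G$.}
By \eqref{eq:convex}, $h(T(y-D))\le h(T(\ell-D))+h(T(r-D))$ for $y\in[\ell,r]$.
So $y\mapsto\EE h(T(y-D))$ is finite and continuous, again by dominated
convergence. The term $\alpha u$ in \eqref{eq:uG} vanishes if $\alpha=0$, and it
is finite and continuous if $\alpha>0$. Hence $G$ is finite and continuous.
\end{proof}

\begin{remark}
In Cases 1 and 3 of Lemma~\ref{lem:shift}, the constant $C$ does not depend on
$\eta$. Letting $\eta\downarrow0$ in \eqref{eq:key} shows that $v_\alpha$ is
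locally Lipschitz when sales are lost, and also in the setting of Statement~2
whenever it is finite.
\end{remark}

The following example shows that the conclusion about $u_\alpha$ in Statement~2
does not extend to $\alpha=0$.

\begin{example}
\label{ex:zero}
Take the model (BO) or (BOS) with backorders, $\alpha=0$, $\bar a=1$, and
$h(x)=e^{x^2}-1$. Let $D$ have a density proportional to
$(1+\xi)^{-2}e^{-2\xi^2}$, $\xi\ge0$. The function $H(z):=\EE h(z-D)$ is finite
on $\RR$, so the assumptions of Section~\ref{sec:model} hold. Since $H$ is
nonincreasing on $(-\infty,0]$,
\[
H(x+1)\le v_0(x)\le H(x+1)+k(1),\qquad x\le-1.
\]
Thus, for $s\ge0$, the number $u_0(-1-s)$ is finite if and only if
$\EE\exp\{(s+D_1+D_2)^2\}$ is finite. Up to a positive constant, this expectation
equals
\[
\int_0^\infty\!\!\int_0^\infty
\frac{\exp\{s^2+2s(\xi_1+\xi_2)-(\xi_1-\xi_2)^2\}}{(1+\xi_1)^2(1+\xi_2)^2}
\,d\xi_1\,d\xi_2 .
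\]
The integral is at most $1$ for $s=0$. For $s>0$ it diverges already on the strip
$|\xi_1-\xi_2|\le1$. Hence $u_0(-1)<+\infty$, while $u_0(x)=+\infty$ for all
$x<-1$. So $u_0$ is finite at some points but not at all of them, and it is
discontinuous even as a map into $[0,+\infty]$.
\end{example}

\end{document}
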